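# How High Can a False Peak Be? A Threshold for Information-Transfer Delays in Noisy Autoregressive Systems with White Gaussian Input

Claude

*Autonomous unpublished manuscript*

## Abstract

The delay of an interaction is often read off as the lag at which transfer entropy peaks. Wibral et al. proved that the true delay maximizes transfer entropy in noise-free observations, and argued that the method tolerates weak Gaussian noise. We study how far this guarantee extends. In our setting a white Gaussian source drives a stable linear autoregressive target through a single delay. The target is observed in white Gaussian noise, and transfer entropy is conditioned on its entire observed past.

We prove that there is a threshold $C_*$, between 0.752 and 1.255 bits, that does not depend on model order or noise level. A peak higher than $C_*$ always lies at the true delay. For every height below $C_*$, we construct systems with delays $1,\dots,L$ whose profiles all exceed that height at the same, arbitrarily remote lag and are arbitrarily small elsewhere. In these systems, whose order is not bounded, the noise carries an arbitrarily small share of the variance. Their recordings differ by an arbitrarily small relative entropy per sample, so the difficulty affects every estimator. We also bound the area of broad false peaks, sharply up to an additive constant. The threshold is characterized by an extremal problem whose exact value remains open.

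## Introduction

A response can be late for two reasons. The signal may take time to arrive, as when a spike travels along an axon. Or it may arrive promptly at a receiver that is slow to show its effect. Only the first is a property of the connection, so a method for measuring interaction delays has to separate the two.

Transfer entropy [2] does this by conditioning on the state of the receiver. In an experiment, however, that state is known only through a noisy recording. Here we ask how convincingly the receiver's own dynamics can then imitate a delay, and whether any feature of the measured profile excludes such an imitation.

### Delay Reconstruction and Observation Noise

Wibral et al. [1] showed that, for a source $X$ acting on a target $Y$ with a single delay $\delta$, the functional

$$TE_{SPO}(X\to Y,u)=I(Y_t;\mathbf X_{t-u}\mid \mathbf Y_{t-1})$$

is maximal at $u=\delta$. Their proof assumes exact observations. They announced, without proof, an extension to linear, unidirectionally coupled autoregressive systems with one noisy observation. The counterexamples they mentioned involve pathological noise distributions, and they suggested that errors under white Gaussian noise can be reduced by collecting more data.

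Several limitations are known. Runge [3] pointed out that the maximality argument does not extend to two delays in the same direction. Measurement noise can create or suppress Granger causality [4]. Daube, Gross and Ince [5], whose work is closest to ours in subject, found in simulations that $TE_{SPO}$ misestimates delays between narrow-band signals. Rosinberg, Tarjus and Munakata [6] computed transfer entropy for delayed linear processes by approximate spectral factorization. We know of no earlier bound on the height of a false peak, and of no matching limitation on arbitrary estimators.

Below, we translate the delay profile into the Taylor coefficients of a bounded analytic function without zeros. An inequality for such functions limits the height of false peaks. A construction then shows that below this limit the delay can be hidden. We finish with an explicit second-order counterexample and with a result on broad peaks.

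## Results

### The Model and Its Delay Profile

Let $\mathcal M$ be the class of stationary systems

$$Y_t=\sum_{i=1}^p\alpha_iY_{t-i}+\gamma X_{t-\delta}+\sigma\xi_t,\qquad \tilde Y_t=Y_t+s\eta_t. \tag{1}$$

Here $X,\xi,\eta$ are independent standard Gaussian white noises, $\delta\ge1$, $\gamma\ne0$, $\sigma>0$ and $s\ge0$. The order $p$ is arbitrary, and $\alpha(z)=1-\sum_i\alpha_iz^i$ has no zeros in $|z|\le1$. We observe $X$ and $\tilde Y$.

The state of a white source is its current value. Optimal self prediction of the target, as required in [1], uses the whole observed past. The delay profile is therefore

$$TE(u)=I(\tilde Y_t;X_{t-u}\mid\tilde Y_{t-1},\tilde Y_{t-2},\dots),\qquad u\ge1. \tag{2}$$

For two systems, $KL_T(S\Vert S')$ denotes the relative entropy between their laws of $(X_t,\tilde Y_t)_{t=1}^T$. Information is measured in bits.

Let $\mathcal F$ be the class of functions $f(z)=\sum_{j\ge0}a_jz^j$ that are analytic in the unit disc, have real coefficients, and satisfy $0<|f|<1$ there. Put

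$$m_n=1-\sum_{j<n}a_j^2,\qquad \kappa_n=\frac{a_n^2}{m_n}. \tag{3}$$

Each $m_n$ is positive. Otherwise $f$ would be a polynomial of modulus one on the circle, and hence $\pm z^j$. Define

$$K_*=\sup_{f\in\mathcal F,\ n\ge1}\kappa_n(f),\qquad C_*=-\tfrac12\log_2(1-K_*). \tag{4}$$

### A Theorem on the Height of False Peaks

**Theorem 1.** *The constant $C_*$ satisfies $0.752<C_*<1.255$ and has the following properties.*

**(a)** *For every system in $\mathcal M$ and every $u\ne\delta$, we have $TE(u)\le C_*$. Thus a peak higher than $C_*$ lies at the true delay. Moreover, if $S,S'\in\mathcal M$ have delays $\delta<\delta'$ and $S$ has a peak of height $H>C_*$, then*

$$\liminf_{T\to\infty}KL_T(S\Vert S')/T\ge H .$$

**(b)** *Let $H<C_*$, $0<\varepsilon<1$ and $L\ge2$. There are arbitrarily large lags $u_*$ for which one can find $S_1,\dots,S_L\in\mathcal M$, where $S_\delta$ has delay $\delta$, such that:*

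1. *In each system, $TE(u_*)>H$, and $TE(u)<\varepsilon$ for every $u\ne u_*$.*
2. *In each system, the spectral density of the observation noise is at most $\varepsilon$ times that of $Y$, except on a fraction at most $\varepsilon$ of the frequencies. In particular, the noise contributes at most a fraction $\varepsilon$ of the variance of $\tilde Y$.*
3. *$KL_T(S_\delta\Vert S_{\delta'})\le\varepsilon T$ for all $T,\delta,\delta'$.*

*Consequently, every estimator based on $T$ samples has success probability at most $1/L+\sqrt{\varepsilon T}$ on one of these systems.*

Among systems with a peak of height at least $H$, the worst-case evidence per sample for telling two delays apart is thus zero when $H<C_*$. It is at least $H$ bits when $H>C_*$.

### Proof of Theorem 1

**Outline.** Lemma 1 identifies the profile with the ratios $\kappa_n$. Lemma 2 bounds these ratios away from one, uniformly in $n$. Proposition 3 converts any attainable ratio into an isolated false peak, and its construction is given in Methods.

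Throughout, $\langle\cdot\rangle$ is the average over the circle and $\Vert\cdot\Vert$ is the corresponding $L^2$ norm. Functions of $z$ act on time series as filters, with $z$ a delay by one step.

**From the profile to an analytic function.** This step is classical linear prediction, combined with the Gaussian form of transfer entropy [7]. By the Fejér–Riesz theorem there is a real polynomial $\theta$, with $\theta(0)>0$ and no zeros in the closed disc, such that

$$|\theta|^2=\gamma^2+\sigma^2+s^2|\alpha|^2\quad\text{on }|z|=1. \tag{5}$$

We call $f=\gamma/\theta$ the *response function* of the system. It belongs to $\mathcal F$.

**Lemma 1.** *We have $TE(u)=0$ for $u<\delta$, and*

$$TE(\delta+n)=\tfrac12\log_2\frac{m_n}{m_{n+1}}=-\tfrac12\log_2(1-\kappa_n),\qquad n\ge0. \tag{6}$$

*Proof.* The spectral density of $\tilde Y$ is $|\theta/\alpha|^2$, so $\nu=(\alpha/\theta)\tilde Y$ is standard white noise. This filter and its inverse are causal and stable. Hence $\nu$ and $\tilde Y$ generate the same past, and $\nu$ is the normalized prediction error of $\tilde Y$.

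The process $\nu$ is the sum of $z^\delta fX$ and a process independent of $X$. Therefore $\operatorname{Cov}(\nu_{\delta+j},X_0)=a_j$, where $a_j=0$ for $j<0$. It follows that

$$\operatorname{Var}(X_0\mid \tilde Y_t,\ t<\delta+n)=m_n,$$

with $m_n=1$ for $n\le0$. Gaussian conditional mutual information is half the logarithm of the ratio of successive conditional variances. This gives both claims, q.e.d.

**An inequality for functions without zeros.** For general bounded functions, $\kappa_n$ can equal one, as $z^n$ shows. The absence of zeros excludes this by strengthening Parseval's inequality.

**Lemma 2.** *Let $W(x)=(1+2x)e^{-x}$. For every $f\in\mathcal F$ and $\tau>0$,*

$$\sum_{j\ge0}a_j^2\,W(j\tau)\le1. \tag{7}$$

*Equivalently, if $D(\tau)=1-\sum_ja_j^2e^{-j\tau}$, then $D(\tau)/\sqrt\tau$ is nonincreasing.*

*Proof.* For $w=x+iy$ with $y>0$, write

$$h(w)=-\log f(e^{iw})=U+iV .$$

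Since $f$ has no zeros, $\log f$ is single-valued in the disc. Thus $h$ is analytic and $2\pi$-periodic, with $U>0$. The Schwarz–Pick lemma for half-planes gives

$$\frac{|h(w)-h(w')|^2}{U(w)U(w')}\le\frac{|w-w'|^2}{\operatorname{Im}w\,\operatorname{Im}w'}. \tag{8}$$

Letting $w'\to w$ shows that $yU_y\le y|h'|\le U$.

Fix $y$ and take averages over $x$. We claim that for every $\ell>0$,

$$y\,\langle U_y\mathbf 1_{U\le\ell}\rangle\le\ell\,\langle\mathbf 1_{U>\ell}\rangle. \tag{9}$$

If $U>\ell$ everywhere, the left side is zero. Otherwise $\{U>\ell\}$ is a disjoint union of arcs $(x_1,x_2)$ with $U=\ell$ at both ends. On each arc, the Cauchy–Riemann equation $U_y=-V_x$ and (8) give

$$\Big|\int_{x_1}^{x_2}U_y\,dx\Big|=|V(x_2+iy)-V(x_1+iy)|\le\frac{\ell\,(x_2-x_1)}{y}.$$

Periodicity of $V$ gives $\langle U_y\rangle=0$. Hence $\langle U_y\mathbf 1_{U\le\ell}\rangle=-\langle U_y\mathbf 1_{U>\ell}\rangle$, and summing over the arcs proves (9).

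Multiply (9) by $4e^{-2\ell}$ and integrate over $\ell>0$. The result is

$$2y\,\langle U_ye^{-2U}\rangle\le\langle1-(1+2U)e^{-2U}\rangle .$$

Since $U\ge yU_y$, we obtain

$$\langle e^{-2U}\rangle+4y\,\langle U_ye^{-2U}\rangle\le1 .$$

Parseval's identity and its derivative in $y$ read

$$\langle e^{-2U}\rangle=\sum_j a_j^2e^{-2jy},\qquad \langle U_ye^{-2U}\rangle=\sum_j ja_j^2e^{-2jy}.$$

Setting $\tau=2y$ proves (7). Finally, (7) says that $2\tau D'(\tau)\le D(\tau)$, which is the stated monotonicity, q.e.d.

**Bounds on the threshold.** The function $W$ is positive, and it increases on $[0,1/2]$ from $1$ to $2/\sqrt e$. Taking $\tau=1/(2n)$ in (7) gives

$$\sum_{j<n}a_j^2+\frac{2}{\sqrt e}\,a_n^2\le1 .$$

Hence $K_*\le\sqrt e/2$, and $C_*<1.255$.

For the lower bound, consider

$$f(z)=\exp\Big(-t\,\frac{1+z}{1-z}\Big)=e^{-t}-2te^{-t}z+\cdots. \tag{10}$$

Here $\kappa_1=4t^2/(e^{2t}-1)$. At $t=0.8$ this is $0.6476\ldots$, so $C_*>0.752$.

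**Peaks above the threshold.** The first claim of (a) follows from Lemma 1 and (4). For the second, it follows that $TE(\delta)=H$ in $S$. Retain from the recording only the variables

$$\tilde Y_{\delta+1},\,X_1,\,\tilde Y_{\delta+2},\,X_2,\,\dots,\,\tilde Y_T,\,X_{T-\delta}.$$

This cannot increase relative entropy. Apply the chain rule in the displayed order, noting that every term is nonnegative.

Under $S'$, each $X_i$ is standard normal and independent of its predecessors, because $\delta'>\delta$. Its term in the chain rule is therefore its mutual information with those predecessors under $S$. This is at least

$$I(X_i;\tilde Y_{\delta+1},\dots,\tilde Y_{\delta+i}).$$

By stationarity and convergence of conditional variances, this quantity tends to $\frac12\log_2(1/m_1)=H$ as $i\to\infty$. Averaging over $i$ proves (a).

**Peaks below the threshold.** Write $R(u)=\operatorname{Corr}(\nu_t,X_{t-u})$ for the correlation between the source and the target's prediction error. By the proof of Lemma 1, $R(u)=a_{u-\delta}$. In Methods we prove the following.

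**Proposition 3.** *Let $f_0\in\mathcal F$, $n\ge1$, $L\ge2$ and $0<\varepsilon<1$. For every sufficiently large multiple $u_*$ of $n$, there are systems in $\mathcal M$ with delays $1,\dots,L$ that have properties 2 and 3 of Theorem 1(b). In each of them, $TE(u)<\varepsilon$ for $u\neq u_*$, and*

$$\big|TE(u_*)+\tfrac12\log_2(1-\kappa_n(f_0))\big|<\varepsilon,\qquad \big||R(u_*)|-|a_n(f_0)|\big|<\varepsilon .$$

Choose $f_0$ and $n$ with $-\frac12\log_2(1-\kappa_n(f_0))>H$. The proposition, with a smaller $\varepsilon$ if necessary, gives properties 1–3.

For any estimator $\hat\delta$, Pinsker's inequality gives

$$\Pr\nolimits_{S_\delta}(\hat\delta=\delta)\le\Pr\nolimits_{S_1}(\hat\delta=\delta)+\sqrt{\varepsilon T}.$$

The probabilities on the right sum to at most one over $\delta$, so one of them is at most $1/L$. This proves (b), q.e.d.

**Remarks.** The proof of Lemma 1 applies more generally to $\tilde Y=z^\delta FX+N$. It suffices that the real filter $F$ be analytic and zero-free near the closed disc, and that $N$ be stationary Gaussian noise, independent of $X$, with spectral density bounded above and away from zero. The response function is then $F$ divided by the outer spectral factor of $\tilde Y$.

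The bound $TE(u)\le C_*$ for $u\neq\delta$ therefore also covers colored noise and chains of autoregressive relays, with $\delta$ the total delay. It also covers independent white Gaussian noise on the source, which multiplies $f$ by a constant smaller than one.

For a fixed system and lag, conditioning on the last $d$ target samples gives a value that converges to (2) as $d\to\infty$. On any finite scanning range, the false peaks thus persist for all sufficiently long embeddings.

### Failure of Delay Reconstruction at Second Order

A displaced maximum does not require a high order. Take

$$Y_t=1.96\,Y_{t-1}-0.98\,Y_{t-2}+0.2\,X_{t-\delta}+0.152\,\xi_t,\qquad\tilde Y_t=Y_t+\eta_t .$$

Here $\operatorname{Var}Y\approx79.3$, so the noise contributes about 1.2% of the observed variance. This is within the range of 1–9% tested in [1].

Comparing coefficients shows that (5) holds exactly with $\theta=1.4\,(1-1.32z+0.5z^2)$. Thus $a_0=1/7$ and $a_1=1.32/7$, and

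$$\kappa_0=\frac1{49}<\frac{1.32^2}{48}=\kappa_1 .$$

Hence $TE(\delta+1)>TE(\delta)$. Under optimal self prediction, the extension announced in [1] is false as stated. These are population values, so more data cannot remove the error.

Order two is minimal in $\mathcal M$. For $p\le1$ we have $f=a_0/(1-\lambda z)$ with $|a_0|+|\lambda|<1$, so $\lambda^2<1-\kappa_0$. The recursion $\kappa_{n+1}=\lambda^2\kappa_n/(1-\kappa_n)$ then gives $\kappa_n<\kappa_0$ for all $n\ge1$.

### An Exact Threshold for the Residual Correlation

For $R(u)$, the corresponding threshold can be evaluated. A recent preprint of Zhang [10] proves the Krzyż conjecture [8]: if $f=\sum a_jz^j$ is analytic in the disc with $0<|f|<1$, then $|a_n|\le2/e$ for every $n\ge1$. We use this result only in the first half of the following corollary.

**Corollary.** *In $\mathcal M$, $|R(u)|>2/e$ implies $u=\delta$. For every $c<2/e$, Theorem 1(b) holds with $TE(u_*)>H$ replaced by $|R(u_*)|>c$.*

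*Proof.* The first claim is Zhang's theorem applied to the response function. For the second, apply Proposition 3 to (10) with $t=1$ and $n=1$, q.e.d.

### A Theorem on Broad Peaks

A profile may stay below $C_*$ and still have a large area. This also constrains the delay.

**Theorem 2.** *For every system in $\mathcal M$ and all $\delta<u_1\le u_2$,*

$$\sum_{u=u_1}^{u_2}TE(u)\le\frac14\log_2\frac{u_2-\delta}{u_1-\delta}+1.34. \tag{11}$$

*There is an absolute constant $c$ such that, for all such $\delta,u_1,u_2$, some system in $\mathcal M$ comes within $c$ bits of this bound.*

Suppose that an arbitrary window $[u_1,u_2]$ has area $\Lambda>1.34$ bits. Then (11) and Lemma 1 imply

$$u_1-\frac{u_2-u_1}{16^{\Lambda-1.34}-1}\le\delta\le u_2 .$$

For an area of three bits, the true delay can precede the window by at most $1/98$ of its width.

### Proof of Theorem 2

**Upper bound.** Put $n=u_1-\delta$ and $N=u_2-\delta$. By (6), the area equals $\frac12\log_2(m_n/m_{N+1})$. Since $\sum_{j\ge n}a_j^2\le m_n$, we have

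$$D(1/n)\ge(1-e^{-1})\,m_n. \tag{12}$$

Let $\tau=1/(2N)$. The monotonicity in Lemma 2 gives

$$D(\tau)\ge\sqrt{n/(2N)}\,(1-e^{-1})\,m_n. \tag{13}$$

In the other direction, (7) implies $\sum_{j\le N}a_j^2(W(j\tau)-1)\le m_{N+1}$. For $0<x\le1/2$,

$$\frac{W(x)-1}{1-e^{-x}}=\frac{2x}{e^x-1}-1\ge\frac{2-\sqrt e}{\sqrt e-1}.$$

Therefore

$$D(\tau)\le m_{N+1}+\sum_{j\le N}a_j^2(1-e^{-j\tau})\le\frac{m_{N+1}}{2-\sqrt e}.$$

Together with (13), this gives $m_{N+1}/m_n\ge0.157\sqrt{n/N}$, and (11) follows.

**Sharpness.** Take $f$ from (10) with $t=1$. For $|x|\le\pi$ and $\tau=2y\le1$,

$$U=\frac{\sinh y}{\cosh y-\cos x}=O(\tau/x^2).$$

Thus $D(\tau)\le\langle\min(1,2U)\rangle=O(\sqrt\tau)$, and (12) gives $m_l(f)=O(l^{-1/2})$.

The function $f(z^n)$ then has $m_n=1-e^{-2}$ and $m_{N+1}=O(\sqrt{n/N})$, with an absolute implied constant. By Lemma 4 in Methods, its first $N+1$ coefficients can be approximated by those of a response function, for any delay $\delta$. The resulting area is at least $\frac14\log_2(N/n)-O(1)$, q.e.d.

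## Discussion

### Information-Transfer Delays under Weak Noise

For a fixed system, the response function tends to a constant as $s\to0$, and the maximum returns to $\delta$. This is consistent with the favorable simulations in [1]. Theorem 1 shows that no percentage of noise is small enough for all systems in $\mathcal M$ at once.

In our construction, the target's dynamics push a narrow band of frequencies far below the noise floor. That band holds the evidence that distinguishes a transmission delay from a slow response. The noise is small relative to the signal, which is the measure used in [1]. It need not be small relative to the one-step innovation of the noise-free target.

With an exactly known profile, $\delta$ is the first lag at which $TE$ is positive. Runge [3] proposed a similar onset rule for momentary information transfer. Theorem 1(b) shows that the onset can be arbitrarily faint even when the peak is prominent, and that no other statistic compensates for this uniformly over $\mathcal M$.

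### Relation to Coefficient Problems for Zero-Free Functions

The class $\mathcal F$ and the functions (10) are familiar from the Krzyż problem [8,12]. Horowitz [9] first bounded $|a_n|$ uniformly away from one, and Zhang [10] obtained the sharp bound. Such results do not control $\kappa_n$, since its denominator may be small.

The square-root behavior of $D(\tau)$ for singular inner functions goes back to Newman and Shapiro [11]. Our application needs a comparison between scales that is uniform over all bounded zero-free functions. Lemma 2 supplies it, and we have not found that inequality in the literature.

### Limitations

We have not determined $C_*$ exactly. We conjecture that the family (10) is extremal, which would give $C_*\approx0.7524$ bits.

Our upper bounds concern population values with the full target history. We do not claim them for short embeddings, nonlinear or non-Gaussian systems, feedback, or embedded source states with memory. The lower bound allows the order $p$ to depend on $H$, $\varepsilon$, $L$ and $u_*$.

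### Conclusion

For noisy autoregressive targets with white Gaussian input, the guarantee of Wibral et al. holds for peaks above a universal height of roughly one bit. Below that height, even an isolated peak recorded with very little noise may lie arbitrarily far from the interaction delay.

## Methods

### Realizing Response Functions

Call a function *regular* if it is analytic in the disc, has real coefficients, is positive at zero, and is bounded together with its reciprocal. If $g_1,g_2$ are regular and bounded by $C$, then

$$\Vert g_1-g_2\Vert\le\sqrt2\,C\,\big\Vert\log|g_1/g_2|\big\Vert. \tag{14}$$

Indeed, $\varphi=\log(g_1/g_2)$ is real at zero, so $\Vert\operatorname{Im}\varphi\Vert\le\Vert\operatorname{Re}\varphi\Vert$. The bound then follows from $|e^w-e^{w'}|\le\max(|e^w|,|e^{w'}|)\,|w-w'|$.

Given $\sigma_0>0$ and a regular function $A$, let $G[A]$ be the outer function, positive at zero, with

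$$|G[A]|^{-2}=1+\sigma_0^2+|A|^2\quad\text{on the circle}. \tag{15}$$

It is regular. If $A$ is a polynomial, consider the system

$$(AY)_t=X_{t-\delta}+\sigma_0\xi_t,\qquad \tilde Y_t=Y_t+\eta_t. \tag{16}$$

After division by $A(0)$ it has the form (1). By (5), its response function is $G[A]$.

**Lemma 4.**

*(i) For every regular $A$, there are regular polynomials $A^{(i)}$ such that $A^{(i)}\to A$ almost everywhere on the circle, while $1/A^{(i)}\to1/A$ and $G[A^{(i)}]\to G[A]$ in $L^2$.*

*(ii) Let $f_0\in\mathcal F$ with $f_0(0)>0$, and let $f(z)=rf_0(rz)$ with $0<r<1$. Then $f=G[A]$ for some $\sigma_0>0$ and some regular $A$ that is analytic and zero-free near the closed disc.*

*In particular, every such $f_0$ is a coefficientwise limit of response functions.*

*Proof.* For (i), take sufficiently accurate Taylor polynomials of $A(r_iz)$, with $r_i\uparrow1$. They converge almost everywhere to $A$, and their moduli have common positive upper and lower bounds in the disc. Apply dominated convergence and (14).

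For (ii), choose $\sigma_0$ with $(1+\sigma_0^2)\max|f|^2<1$. Let $A$ be the outer function, positive at zero, with $|A|^2=|f|^{-2}-1-\sigma_0^2$. This modulus is positive, even and real-analytic on the circle, which gives the stated properties.

The last claim follows by combining (i) and (ii) and letting $r\uparrow1$, q.e.d.

### Construction of Isolated False Peaks

We now prove Proposition 3. Outside a narrow band, we imitate each delay by a zero-free filter. Suppressing that band introduces a rapidly varying phase, which spreads each coefficient of the response over many lags. We cancel this phase for the $n$th coefficient alone.

**Preparation.** Changing sign if necessary, assume $f_0(0)>0$. The Herglotz representation gives

$$-\log f_0(z)=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta),$$

where $\mu$ is a positive measure on the circle, symmetric under conjugation. The coefficients of $f_0$ through order $n$ depend only on the moments of $\mu$ through order $n$. By Carathéodory's convex hull theorem, followed by symmetrization, a finitely supported symmetric measure has the same moments. This reduction is standard in the Krzyż problem; compare [12]. We may therefore assume that $|f_0|=1$ almost everywhere on the circle.

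Set $f(z)=rf_0(rz)$, and take $A$ and $\sigma_0$ from Lemma 4(ii). Choose $r$ so close to one that $a_n$ and $-\frac12\log_2(1-\kappa_n)$ differ from their values for $f_0$ by less than $\varepsilon/2$, and that

$$\langle\min(1,|A|^2)\rangle\le\langle\min(1,|f|^{-2}-1)\rangle<\varepsilon^2/2. \tag{17}$$

From now on, $a_j$ and $m_j$ refer to $f$. We have $\sum|a_j|<\infty$. Both $f$ and $A$ are Lipschitz and bounded away from zero on the closed disc.

Let $0<\beta<1$ be a small parameter. All constants implied by $O(\cdot)$ below depend only on $f$, $\sigma_0$, $n$ and $L$.

**Imitating a delay.** Let $E=\{e^{ix}:|x|\le\pi-\beta\}$, and let $J$ be the complementary arc. By Runge's theorem there is a polynomial $q$ with

$$|q(e^{ix})-ix|\le\beta\quad\text{for }|x|\le\pi-\beta .$$

Averaging $q(z)$ with $\overline{q(\bar z)}$ makes its coefficients real.

Let $P$ be the Herglotz integral of the indicator of $J$. It has real coefficients and satisfies $0\le\operatorname{Re}P\le1$. Its boundary values are $\mathbf 1_J+iv$. The function $v$ is odd in $x$ and real-analytic, except at the endpoints of $J$, where it has logarithmic singularities. In particular, $v''$ does not vanish identically on either arc.

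After removing a set of arbitrarily small measure, we are therefore left with finitely many intervals on which $|v''|$ is bounded away from zero. Van der Corput's second-derivative estimate is unaffected by a linear term in the phase. Applied on these intervals, it shows that

$$\sup_{l\in\mathbb Z}|\langle e^{i\lambda v}z^{-l}\rangle|\longrightarrow0\qquad(|\lambda|\to\infty). \tag{18}$$

Choose $M\ge L\max_{|z|=1}|q|$ so large that this supremum is at most $\beta$ whenever $|\lambda|\ge M/n$. Put $b=e^{iMv/n}$. This function has modulus one and real Fourier coefficients.

For $1\le\delta\le L$, let $\rho_\delta=\operatorname{Re}(MP+\delta q)$. Then $|\rho_\delta|\le L\beta$ on $E$, and $\rho_\delta\ge0$ on $J$. The function $z^\delta e^{-MP-\delta q}$ equals $b^{-n}(1+O(\beta))$ on $E$ and has modulus at most one on $J$. Hence

$$\Vert z^\delta e^{-MP-\delta q}-b^{-n}\Vert=O(\sqrt\beta). \tag{19}$$

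**The systems.** Take a Fejér mean $b_1$ of $b$ with $\Vert b_1-b\Vert\le\beta$. It satisfies $|b_1|\le1$. For every integer $k$ larger than its degree, $Z=z^kb_1$ is a real polynomial that vanishes at zero and maps the closed disc into itself. Define the regular functions

$$A_\delta=e^{MP+\delta q}A(Z),\qquad\Gamma_\delta=e^{-MP-\delta q}f(Z),$$

and, on the circle,

$$\Phi=b^{-n}f(z^kb)=\sum_{j\ge0}a_jz^{kj}b^{\,j-n}. \tag{20}$$

By (19) and $\Vert Z-z^kb\Vert\le\beta$,

$$\Big\Vert\frac{z^\delta}{A_\delta}-\frac{b^{-n}}{A(z^kb)}\Big\Vert=O(\sqrt\beta), \tag{21}$$

and likewise $\Vert z^\delta\Gamma_\delta-\Phi\Vert=O(\sqrt\beta)$.

Next, (15) gives

$$\Big|\frac{\Gamma_\delta}{G[A_\delta]}\Big|^2=|f(Z)|^2\Big((1+\sigma_0^2)e^{-2\rho_\delta}+|A(Z)|^2\Big).$$

Since $\rho_\delta\ge-L$, the right side lies between two positive constants. It equals one if $\rho_\delta=0$ and $|Z|=1$. It is therefore $1+O(\beta+|b_1-b|)$ on $E$, and its logarithm has $L^2$ norm $O(\sqrt\beta)$ on the whole circle. Both $\Gamma_\delta$ and $G[A_\delta]$ are bounded by $e^L$, so (14) yields

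$$\Vert z^\delta G[A_\delta]-\Phi\Vert=O(\sqrt\beta). \tag{22}$$

As $k\to\infty$, the Riemann–Lebesgue lemma gives $\langle(z^kb)^l\rangle\to0$ for every integer $l\ne0$. Thus $z^kb$ becomes uniformly distributed on the circle, and

$$\langle\min(1,|A_\delta|^2)\rangle=\langle\min(1,|A|^2)\rangle+O(\beta)+o(1).$$

By (17), for small $\beta$ and all sufficiently large $k$,

$$\langle\min(1,|A_\delta|^2)\rangle<\varepsilon^2. \tag{23}$$

For each such $k$, use Lemma 4(i) to replace $A_\delta$ by a regular polynomial for which (21)–(23) still hold. Let $S_\delta$ be the system (16) with this polynomial and delay $\delta$. Put $u_*=kn$.

**The profile.** The term $j=n$ in (20) is exactly $a_nz^{u_*}$. By the choice of $M$, all Fourier coefficients of the $j$th term, for $j\neq n$, have modulus at most $\beta|a_j|$. Hence

$$\hat\Phi(u)=a_n\mathbf 1_{u=u_*}+O(\beta)\quad\text{uniformly in }u .$$

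Now project (20) onto the Fourier indices $u<u_*$, and let $k\to\infty$. The projection changes each term with $j<n$ by $o(1)$ in norm. It annihilates the term $j=n$, and it leaves a remainder of norm $o(1)$ from each term with $j>n$. The functions $z^{kj}b^{\,j-n}$ with $j<n$ are asymptotically orthonormal. Since $\sum|a_j|<\infty$, it follows that

$$\sum_{u<u_*}|\hat\Phi(u)|^2\longrightarrow\sum_{j<n}a_j^2 .$$

The correlations $R(u)$ of $S_\delta$ are the Fourier coefficients of $z^\delta G[A_\delta]$. For all large $k$, (22) therefore gives

$$R(u)=a_n\mathbf 1_{u=u_*}+O(\sqrt\beta),\qquad\sum_{u<u_*}R(u)^2=1-m_n+O(\sqrt\beta).$$

Lemma 1 can be written as

$$TE(u)=\tfrac12\log_2\Big(1+\frac{R(u)^2}{1-\sum_{l\le u}R(l)^2}\Big).$$

By (15), the denominator is at least $\sigma_0^2/(1+\sigma_0^2)$. Consequently $TE(u)=O(\beta)$ uniformly for $u\ne u_*$, and

$$TE(u_*)=-\tfrac12\log_2(1-\kappa_n(f))+O(\sqrt\beta).$$

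**The noise level.** By (23) and Markov's inequality, $|A_\delta|^2\le\varepsilon$ outside a set of relative measure at most $\varepsilon$. The spectral density of $Y$ is $(1+\sigma_0^2)/|A_\delta|^2$, and that of the observation noise is one. This proves the spectral statement in property 2. It also gives $\operatorname{Var}Y\ge(1-\varepsilon)/\varepsilon$, which proves the statement about variance.

**Relative entropy.** Shifting $\xi$ in time does not change the law of a system. We may therefore realize all $L$ targets from the same $X$ and $\xi$, as

$$Y=(z^\delta/A_\delta)(X+\sigma_0\xi).$$

Given the entire paths of $X$ and $\xi$, the observations $\tilde Y_t$ are independent Gaussians with means $Y_t$ and variance one. The chain rule and data processing give

$$KL_T(S_\delta\Vert S_{\delta'})\le\frac{T(1+\sigma_0^2)}{2\ln2}\,\Big\Vert\frac{z^\delta}{A_\delta}-\frac{z^{\delta'}}{A_{\delta'}}\Big\Vert^2=O(\beta)\,T .$$

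The last step uses (21), whose comparison function does not depend on $\delta$.

Choosing first $\beta$ sufficiently small and then $k$ sufficiently large proves every claim of Proposition 3, q.e.d.
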